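\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\DOS}{\mathrm{DOS}}
\newcommand{\SRG}{\mathrm{SRG}}
\newcommand{\nl}{\mathrm{nl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Elementary Tracking Analysis for Data-Enabled\\ Primal-Dual Policy Learning with Nondegenerate SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the linear tracking theorem of Wang, Zhao, and D\"orfler for policy learning through a time-varying semidefinite program (SDP). The constraint maps are assumed to be injective, to vary slowly, and to lie in a compact set on which primal-dual nondegeneracy holds. The theorem then bounds the optimality gap by a geometrically decaying term and two residual terms, due to data variation and to noise. The original proof imports a local convergence theorem for the alternating direction method of multipliers and a sensitivity theorem for SDPs. We replace both by one descent inequality, which follows from an expansion of squares and the bound $\|XY\|^2\le\|X\|\|Y\|\operatorname{tr}(XY)$ for positive semidefinite matrices. Strict complementarity is not used, the constants do not depend on the horizon, and the initial point may lie in a ball of any given radius. The same inequality also yields their global ergodic bound.
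\end{abstract}

\section{Introduction}\label{sec:intro}

Many controllers for unknown linear systems can be computed from an SDP whose coefficients are built from measurements \cite{depersis}. When measurements keep arriving, this SDP changes at every time step. Wang, Zhao, and D\"orfler \cite{wzd} follow its solution by taking one step of the alternating direction method of multipliers (ADMM) per sample. Their main result \cite[Theorem 1]{wzd} says that the cost approaches the true optimum linearly, up to errors caused by drift and noise in the data. Our purpose is to prove this result from first principles.

\subsection{Literature review}

A contraction with a slowly moving fixed point can be tracked by iterating it once per time step \cite{simonetto,bernstein}. The proof in \cite{wzd} follows this pattern, and so does ours. The difficulty lies in the two inputs: ADMM must contract towards the solution, and the solution must be Lipschitz in the data. In \cite{wzd}, contraction is taken from Kang, Jiang, and Yang \cite[Theorem 3]{kang}, who use strict complementarity to linearize the projection onto the semidefinite cone and then control the linear part and the remainder. Lipschitz continuity is taken from nonsingularity results for the Jacobian of the Karush--Kuhn--Tucker (KKT) system \cite{aho98,chan}.

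Other proofs of linear convergence are available for a fixed SDP. Nondegeneracy alone is known to suffice, by the strong regularity theorem of Chan and Sun \cite{chan} combined with an error-bound argument \cite{han}; see also \cite[Appendix B]{kang} and, for a related method, \cite[Corollary 4.3]{jiang}. Ding, Lu, and Yang \cite{dly} avoid linearization under strict complementarity. They pass through bounded linear regularity, quadratic growth of augmented Lagrangians, and its equivalence with metric subregularity. The results of \cite{kang,jiang,dly} also cover nonunique solutions, which we do not consider.

Two of our ingredients are borrowed. The first is the computation behind firm nonexpansiveness of Douglas--Rachford splitting \cite{lions}, in which we keep the monotonicity term. The second is the principle that a complementarity error controls the squared distance to a face of the semidefinite cone \cite{sturm,storage,dingudell,dly}. The closest uses of this principle are in Ding and Udell \cite{dingudell}, who combine it with a smallest singular value to obtain error bounds and square-root sensitivity estimates, and in Jiang \cite[Example 4.4]{jiang}, who applies it entrywise to a particular $4\times4$ SDP. Our observation is that, once nondegeneracy is written with matrix products, these two ingredients give a one-step decrease directly. This decrease holds on the whole space and also implies Lipschitz sensitivity.

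\subsection{Contributions}

We work with a compact family of nondegenerate SDPs with injective constraint maps.

\begin{itemize}
\item We prove an explicit descent inequality for ADMM by linear algebra (Lemma~\ref{lem:descent}) and deduce from it that the KKT point is Lipschitz in the data (Lemma~\ref{lem:smooth}). No derivative of the projection, implicit function theorem, or earlier convergence result is used.

\item We obtain \cite[Theorem 1]{wzd} in a stronger form (Theorem~\ref{th:local}). Slow data variation is still required, but strict complementarity is dropped, the constants are independent of the horizon, and the initial radius is arbitrary. The rate depends on this radius.

\item We derive the ergodic bound \cite[Theorem 2]{wzd}, which allows arbitrary data variation, from the same recursion (Theorem~\ref{th:global}).
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:algorithm} describe the problem and the iteration, and Section~\ref{sec:analysis} states the results. The Appendix contains the proofs.

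\subsection{Notation}

Let $\bS$ be the space of block-diagonal symmetric matrices with fixed block sizes, with $\ip{X}{Y}=\operatorname{tr}(XY)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\cB(x,r)$ a closed ball, and $\underline\sigma(\cdot)$ the smallest singular value. The projection onto the positive semidefinite cone is $\Pi$. Every $h\in\bS$ has a unique decomposition $h=s-y$ with $s,y\succeq0$ and $\ip{s}{y}=0$, namely $s=\Pi(h)$ and $y=\Pi(-h)$. It satisfies $sy=ys=0$. For an injective linear map $A:\mathbb{R}^N\to\bS$, we put $A^\dagger=(A^\top A)^{-1}A^\top$, $P=AA^\dagger$, and $P^\perp=I-P$.

\section{Problem Formulation}\label{sec:problem}

The direct and indirect synthesis problems of \cite{wzd} are both analyzed there in the form
\begin{equation}\label{eq:sdp}
\min_{z\in\mathbb{R}^N,\ s\in\bS}~c^\top z\qquad\text{subject to}\qquad Az-s=b,\quad s\succeq0.
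\end{equation}
The controller is recovered from $z$. The coefficients $b$ and $c$ are fixed, and the data enter through $A$. At time $t\ge t_0$, the measured data give a map $A_t$, and the same data with the process noise removed give $A_t^{\nl}$. These maps are called $A_{1,t}$ and $A_{1,t}^{\nl}$ in \cite{wzd}. As in that paper, the noiseless problems all describe the true plant and have a common optimal value $f^*$. We do not need to know how the maps are constructed from the data.

A KKT point $\omega^*=(z^*,s^*,\lambda^*)$ of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:kkt}
Az^*-s^*=b,\qquad A^\top\lambda^*=c,\qquad s^*,\lambda^*\succeq0,\qquad\ip{s^*}{\lambda^*}=0.
\end{equation}

\section{Data-Enabled Primal-Dual Algorithm}\label{sec:algorithm}

Fix $\rho>0$ and write $y=\lambda/\rho$ for the scaled multiplier. Starting from $\omega_{t_0}=(z_{t_0},s_{t_0},\lambda_{t_0})$, the method of \cite{wzd} applies the ADMM step of \cite{wen} with the current data:
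\begin{equation}\label{eq:admm}
\begin{aligned}
z_{t+1}&=\mathop{\arg\min}_z~c^\top z+\frac{\rho}{2}\|A_tz-s_t-b-y_t\|^2,\\
s_{t+1}&=\Pi(A_tz_{t+1}-b-y_t),\\
y_{t+1}&=y_t-(A_tz_{t+1}-s_{t+1}-b).
\end{aligned}
\end{equation}
Signs and time indices are those used in the proofs of \cite{wzd}; see Remark~\ref{rem:conventions}.

Put $h_t=s_t-y_t$. The last two lines give $h_{t+1}=A_tz_{t+1}-b-y_t$ and $s_{t+1}=\Pi(h_{t+1})$. Hence, for $t>t_0$, we have $s_t=\Pi(h_t)$, $y_t=\Pi(-h_t)$, and $h_{t+1}=\cT_{A_t}(h_t)$, where
\begin{equation}\label{eq:T}
\cT_A(h):=P(s+y+b)-(A^\dagger)^\top c/\rho-b-y,\qquad s=\Pi(h),\quad y=\Pi(-h).
\end{equation}
This is the usual Douglas--Rachford form of ADMM.

One step has a simple expression relative to a KKT point. Consider a step with the map $A$ from any pair $(s,y)$, and denote its output by $z^+,h^+$. Let
\[
y^*=\lambda^*/\rho,\qquad h^*=s^*-y^*,\qquad u=s-s^*,\qquad v=y-y^*.
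\]
By \eqref{eq:kkt}, the optimality condition $c+\rho A^\top(Az^+-s-b-y)=0$ reads $A^\top A(z^+-z^*)=A^\top(u+v)$. Also, $h^+-h^*=A(z^+-z^*)-v$. Therefore
\begin{equation}\label{eq:step}
z^+-z^*=A^\dagger(u+v),\qquad h^+-h^*=Pu-P^\perp v.
\end{equation}
In particular, $\cT_A(h^*)=h^*$.

\section{Convergence Analysis}\label{sec:analysis}

We keep the rank, compactness, and nondegeneracy hypotheses of \cite[Assumptions 2 and 3]{wzd}.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
All maps $A_t$ and $A_t^{\nl}$ belong to a compact set $\cA$ of injective maps. For every $A\in\cA$, problem \eqref{eq:sdp} has a KKT point $\omega^*(A)$ at which
\begin{equation}\label{eq:nd}
\{u\in\operatorname{range}A:\ u\lambda^*=0\}=\{0\},\qquad
\{v\in\ker A^\top:\ vs^*=0\}=\{0\}.
\end{equation}
\end{assumption}

Condition \eqref{eq:nd} is the standard primal-dual nondegeneracy of \cite{aho97}. Indeed, let $\mathcal{L}_x\subseteq\bS$ consist of the matrices whose quadratic form vanishes on $\ker x$. The usual definition is $\ker A^\top+\mathcal{L}_{\lambda^*}=\bS=\operatorname{range}A+\mathcal{L}_{s^*}$. Since $\mathcal{L}_x^\perp=\{w\in\bS:wx=0\}$, taking orthogonal complements gives \eqref{eq:nd}.

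Equivalently, \eqref{eq:nd} says that the linear map
\[
M_A(u,v):=(P^\perp u,\ Pv,\ uy^*,\ vs^*),\qquad (u,v)\in\bS\times\bS,
\]
is injective. We may therefore define
\begin{equation}\label{eq:kappa}
\kappa(A):=\frac{\underline\sigma(M_A)^2}{4(1+\|h^*(A)\|)^2}\in(0,\tfrac14],
\end{equation}
where the upper bound follows from $\|M_A(u,0)\|\le(1+\|h^*\|)\|u\|$. The whole analysis rests on the next inequality.

\begin{lemma}[Descent]\label{lem:descent}
Let Assumption~\ref{ass:nd} hold. For every $A\in\cA$ and $h\in\bS$, with $e=\|h-h^*(A)\|$,
\[
\|\cT_A(h)-h^*(A)\|\le e-\kappa(A)\frac{e}{1+e}.
\]
\end{lemma}

The reason is that one step lowers $e^2$ by exactly $\|P^\perp u\|^2+\|Pv\|^2+2\ip{s}{y^*}+2\ip{y}{s^*}$, and these four terms control the four components of $M_A(u,v)$. Applying the lemma at the solution of a second problem gives the sensitivity estimate.

\begin{lemma}[Uniformity and Smoothness]\label{lem:smooth}
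Let Assumption~\ref{ass:nd} hold. Then $\kappa:=\inf_{A\in\cA}\kappa(A)$ is positive, and the maps $h^*(\cdot)$ and $\omega^*(\cdot)$ are Lipschitz on $\cA$ with a common constant $L>0$.
\end{lemma}

We abbreviate $\omega_t^*=\omega^*(A_t)$, and likewise $z_t^*,s_t^*,y_t^*,h_t^*$. Drift and noise are measured as in \cite{wzd}.

\begin{definition}[Difference-of-Signal and Sim-to-Real Gap]
Set $\DOS_t:=\|A_t-A_{t-1}\|$ for $t>t_0$ and $\SRG_t:=\|A_t-A_t^{\nl}\|$ for $t\ge t_0$.
\end{definition}

\subsection{Local Convergence}

\begin{theorem}\label{th:local}
Consider the iteration \eqref{eq:admm} under Assumption~\ref{ass:nd}, and fix any $r>0$. There are constants $\varepsilon,C_1,C_2,C_3>0$ and $\sigma\in(0,1)$ with the following property. For every $t\ge t_0$, if
\[
\omega_{t_0}\in\cB(\omega_{t_0}^*,r)\qquad\text{and}\qquad\DOS_k\le\varepsilon\quad\text{for }t_0<k<t,
\]
then
\begin{equation}\label{eq:main}
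|c^\top z_{t+1}-f^*|\le C_1\sigma^{t+1-t_0}+C_2\sum_{k=t_0+1}^{t+1}\sigma^{t-k}\DOS_k+C_3\SRG_{t+1}.
\end{equation}
The constants $\varepsilon,C_2,C_3$ depend only on $(\cA,b,c,\rho)$, and $\sigma,C_1$ depend only on these and $r$.
\end{theorem}

Theorem 1 of \cite{wzd} follows for every horizon $T$ by taking $\varepsilon_T^\omega=r$, $\varepsilon_T^{\DOS}=\varepsilon$, and $\sigma_T=\sigma$. The sum there has one more nonnegative term, for $k=t_0$. Because our constants do not depend on $T$, one may also let $t\to\infty$: if the hypotheses hold for all $t$ and both $\DOS_t$ and $\SRG_t$ tend to zero, then $c^\top z_t\to f^*$.

\subsection{Global Convergence}

We now remove the restriction on $\DOS_t$.

\begin{theorem}\label{th:global}
Consider the iteration \eqref{eq:admm} under Assumption~\ref{ass:nd}, with $\omega_{t_0}\in\cB(\omega_{t_0}^*,r)$ for any $r>0$. There are $B_1,B_2,B_3>0$, depending only on $(\cA,b,c,\rho,r)$, such that for all $T\ge t_0$,
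\begin{equation}\label{eq:ergodic}
\frac{1}{T-t_0+1}\sum_{t=t_0}^T|c^\top z_t-f^*|
\le\frac{B_1+B_2\sum_{t=t_0}^T\sum_{k=t_0+1}^t\DOS_k}{T-t_0+1}+B_3\SRG_{t_0}.
\end{equation}
The bound also holds with $\SRG_T$ in place of $\SRG_{t_0}$, with $B_1$ and $B_2$ then depending on the sequence $(A_t)$ as well, but not on $T$.
\end{theorem}

The second version implies \cite[Theorem 2]{wzd}. Under Assumption~\ref{ass:nd}, its dependence on the sequence cannot be removed.

\begin{example}
Take the scalar problem with $b=c=1$, $\cA=[1,2]$, and $A_t^{\nl}=2$, so that $f^*=1/2$. Given $T>t_0$, let $A_t=1$ for $t<T$ and $A_t=2$ for $t\ge T$, and start at $\omega_{t_0}^*$. Then $z_t=1$ for $t\le T$. The left side of \eqref{eq:ergodic} is $1/2$, the double sum is $1$, and $\SRG_T=0$. No fixed $B_1,B_2$ serve all these sequences in the second version.
\end{example}

\section{Conclusion}

For a compact family of nondegenerate SDPs with injective constraint maps, one elementary inequality gives both the contraction of ADMM on bounded sets and the Lipschitz dependence of the solution on the data. The two convergence theorems of \cite{wzd} then follow from a scalar recursion. Like those theorems, ours are deterministic statements about the optimization error and do not address closed-loop stability.

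\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
For $X,Y\succeq0$, we have $\|X^{1/2}Y^{1/2}\|^2=\ip{X}{Y}$ and $XY=X^{1/2}(X^{1/2}Y^{1/2})Y^{1/2}$. The spectral norm of $X^{1/2}$ is at most $\|X\|^{1/2}$, and similarly for $Y$, so
\begin{equation}\label{eq:product}
\|XY\|^2\le\|X\|\,\|Y\|\,\ip{X}{Y}.
\end{equation}

Let $s=\Pi(h)$, $y=\Pi(-h)$, $u=s-s^*$, and $v=y-y^*$, so that $e=\|u-v\|$. Since $\ip{s}{y}=\ip{s^*}{y^*}=0$,
\begin{equation}\label{eq:gap}
g:=-\ip{u}{v}=\ip{s}{y^*}+\ip{y}{s^*}\ge0,\qquad e^2=\|u\|^2+\|v\|^2+2g.
\end{equation}
Put $e_+=\|\cT_A(h)-h^*\|$. By \eqref{eq:step}, $e_+^2=\|Pu\|^2+\|P^\perp v\|^2$. Subtracting gives
\begin{equation}\label{eq:energy}
e^2-e_+^2=\|P^\perp u\|^2+\|Pv\|^2+2g.
\end{equation}

Let $m=\|h^*\|$. Then $\|s^*\|,\|y^*\|\le m$ and $\|s\|,\|y\|\le\|h\|\le m+e$. Since $s^*y^*=y^*s^*=0$, inequality \eqref{eq:product} yields
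\[
\|uy^*\|^2+\|vs^*\|^2=\|sy^*\|^2+\|ys^*\|^2\le m(m+e)\,g.
\]
Both $1$ and $m(m+e)$ are at most $(1+m)^2(1+e)$. Using $e^2\le2(\|u\|^2+\|v\|^2)$ and \eqref{eq:energy}, we obtain
\[
\tfrac12\,\underline\sigma(M_A)^2e^2\le\|M_A(u,v)\|^2\le(1+m)^2(1+e)(e^2-e_+^2).
\]
Finally, $e^2-e_+^2\le2e(e-e_+)$. For $e>0$, this gives $e-e_+\ge\kappa(A)e/(1+e)$. For $e=0$, \eqref{eq:energy} gives $e_+=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
The maps $A\mapsto A^\dagger$ and $A\mapsto AA^\dagger$ are smooth on the open set of injective maps, hence Lipschitz on the compact set $\cA$. In \eqref{eq:T} we have $\|s+y\|=\|h\|$, so there is an $\ell$ such that
\begin{equation}\label{eq:perturb}
\|\cT_A(h)-\cT_B(h)\|\le\ell\,(1+\|h\|)\,\|A-B\|\qquad\text{for all }A,B\in\cA,\ h\in\bS.
\end{equation}

We first show that $h^*(\cdot)$ is continuous. Fix $A\in\cA$ and a closed ball $U$ of positive radius centered at $h^*(A)$. By Lemma~\ref{lem:descent}, $\cT_A$ maps $U$ into a strictly smaller concentric ball. By \eqref{eq:perturb}, $\cT_B(U)\subseteq U$ for all $B\in\cA$ close to $A$. For such $B$, the point of $U$ nearest to $h^*(B)$ must be $h^*(B)$ itself, since otherwise $\cT_B$ would move it strictly nearer, again by Lemma~\ref{lem:descent}. Thus $h^*(B)\in U$.

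It follows that $s^*=\Pi(h^*)$, $y^*=\Pi(-h^*)$, $M_A$, and $\kappa(A)$ are continuous in $A$. By compactness, $\kappa>0$ and $\bar m:=\max_{A\in\cA}\|h^*(A)\|<\infty$.

Now take any $A,B\in\cA$ and apply Lemma~\ref{lem:descent} to $A$ at $h=h^*(B)$. Here $\cT_B(h)=h$ and $e=\|h^*(B)-h^*(A)\|\le2\bar m$, so
\[
\frac{\kappa e}{1+2\bar m}\le e-\|\cT_A(h)-h^*(A)\|\le\|\cT_B(h)-\cT_A(h)\|\le\ell(1+\bar m)\|A-B\|.
\]
Hence $h^*$ is Lipschitz. So are $s^*$ and $\lambda^*=\rho y^*$, because $\Pi$ is nonexpansive, and so is $z^*=A^\dagger(s^*+b)$, a product of bounded Lipschitz maps.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}

\begin{proof}
Let $u_t=s_t-s_t^*$ and $v_t=y_t-y_t^*$. Put $e_t=\|h_t-h_t^*\|$ for $t>t_0$. The initial pair need not be complementary, so we put $e_{t_0}=(\|u_{t_0}\|^2+\|v_{t_0}\|^2)^{1/2}$. Then \eqref{eq:step} gives $\|h_{t_0+1}-h_{t_0}^*\|\le e_{t_0}$. With $\varphi(e):=e-\kappa e/(1+e)$, Lemmas~\ref{lem:descent} and~\ref{lem:smooth} yield
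\begin{equation}\label{eq:recursion}
e_{t_0+1}\le e_{t_0}+L\,\DOS_{t_0+1},\qquad e_{k+1}\le\varphi(e_k)+L\,\DOS_{k+1}\quad(k>t_0).
\end{equation}
By \eqref{eq:gap}, $\|u_t\|^2+\|v_t\|^2\le e_t^2$ for all $t\ge t_0$. With $\gamma:=\min_{A\in\cA}\underline\sigma(A)>0$, \eqref{eq:step} and Lemma~\ref{lem:smooth} therefore give
\begin{equation}\label{eq:output}
\|z_{t+1}-z_{t+1}^*\|\le\frac{\sqrt2}{\gamma}\,e_t+L\,\DOS_{t+1},\qquad|c^\top z_t^*-f^*|\le\|c\|L\,\SRG_t.
\end{equation}

Choose
\[
\varepsilon=\frac{\kappa}{2L},\qquad R=1+r\max\{1,1/\rho\},\qquad\sigma=1-\frac{\kappa}{1+R}.
\]
Then $\varphi(e)\le\sigma e$ on $[0,R]$ and $e_{t_0}+L\varepsilon\le R$. Since $R\ge1$, also $\sigma R+L\varepsilon\le R$. Induction in \eqref{eq:recursion} shows that $e_k\le R$, and hence $e_{k+1}\le\sigma e_k+L\,\DOS_{k+1}$, for $t_0<k<t$. Thus
\[
e_t\le R\,\sigma^{t-t_0-1}+L\sum_{k=t_0+1}^t\sigma^{t-k}\DOS_k.
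\]
Insert this into the first bound of \eqref{eq:output} and use the second at time $t+1$. This proves \eqref{eq:main} for any positive constants with
\[
C_1\ge\frac{\sqrt2\,\|c\|R}{\gamma\sigma^2},\qquad C_2\ge\|c\|L\max\{1,\sqrt2/\gamma\},\qquad C_3\ge\|c\|L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

\begin{proof}
Inequalities \eqref{eq:recursion} and \eqref{eq:output} did not use any bound on $\DOS_k$. Keep $R$ and $\sigma$ as above, and set $V_t=\sum_{k=t_0+1}^t\DOS_k$, $W_T=\sum_{t=t_0}^TV_t$, and $n=T-t_0+1$. Since $0\le\varphi'\le1$, the function $\varphi$ is nondecreasing and $\varphi(x+d)\le\sigma x+d$ for $x\in[0,R]$ and $d\ge0$. Induction in \eqref{eq:recursion} gives
\[
e_t\le R\,\sigma^{t-t_0-1}+LV_t\qquad(t\ge t_0).
\]
Combine this with \eqref{eq:output}, $\|z_t^*-z_{t_0}^*\|\le LV_t$, and $\|z_{t_0}-z_{t_0}^*\|\le r$. We get $\|z_t-z_{t_0}^*\|\le C(\sigma^{t-t_0}+V_t)$ for all $t\ge t_0$, with $C$ depending only on $(\cA,b,c,\rho,r)$. Summing over $t$,
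\begin{equation}\label{eq:sum}
\sum_{t=t_0}^T|c^\top z_t-f^*|\le B_1+B_2W_T+na,\qquad a:=|c^\top z_{t_0}^*-f^*|.
\end{equation}
Since $a\le\|c\|L\,\SRG_{t_0}$, this proves \eqref{eq:ergodic}.

For the second version, suppose first that $V_T=0$. Then $A_T=A_{t_0}$, so $a\le\|c\|L\,\SRG_T$. Otherwise, let $\tau>t_0$ be the first time with $\DOS_\tau>0$. This time is determined by the sequence alone, and $\tau\le T$. From $W_T\ge(T-\tau+1)\DOS_\tau$ we obtain
\[
na\le a(\tau-t_0)+\frac{a}{\DOS_\tau}W_T,
\]
which is absorbed into the first two terms of \eqref{eq:sum}.
\end{proof}

\begin{remark}[Conventions]\label{rem:conventions}
(i) The listing of Algorithm 1 in \cite{wzd} prints the opposite sign in the multiplier update. The sign in \eqref{eq:admm} agrees with the augmented Lagrangian and the proofs of that paper.

(ii) That listing also uses $A_{t+1}$ to compute $\omega_{t+1}$. To cover this indexing, measure $e_t$ from the KKT point of $A_{t+1}$ and enlarge $r$ by $L\operatorname{diam}\cA$. The DOS indices in \eqref{eq:recursion} increase by one, and the term $L\,\DOS_{t+1}$ in \eqref{eq:output} disappears. Both theorems follow as before, with $\DOS_k\le\varepsilon$ in Theorem~\ref{th:local} required for $t_0<k\le t$, as is assumed in \cite{wzd}.

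(iii) Injectivity is a standing hypothesis in the nondegeneracy theory that \cite{wzd} invokes on $\cA$. It would also suffice to assume only $\underline\sigma(A_t)\ge\underline\gamma>0$ for all $t$. In that case, apply the lemmas on $\{A\in\cA:\underline\sigma(A)\ge\underline\gamma/2\}$. The map $A_t^{\nl}$ enters only through the second bound in \eqref{eq:output}. If $\SRG_t\le\underline\gamma/2$, it lies in this smaller set. Otherwise that bound holds with a larger constant, because its left side is bounded uniformly in $t$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Automat. Control}, vol.~65, no.~3, pp.~909--924, 2020.

\bibitem{wzd}
H.~Wang, F.~Zhao, and F.~D\"orfler, ``A data-enabled primal-dual approach for policy learning with SDP formulations,'' arXiv:2607.00644, 2026.

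\bibitem{simonetto}
A.~Simonetto, ``Time-varying convex optimization via time-varying averaged operators,'' arXiv:1704.07338, 2017.

\bibitem{bernstein}
A.~Bernstein and E.~Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' arXiv:1804.09768, 2018.

\bibitem{kang}
S.~Kang, X.~Jiang, and H.~Yang, ``Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity,'' \emph{Math. Program.}, 2026. arXiv:2503.20142.

\bibitem{aho98}
F.~Alizadeh, J.-P.~A. Haeberly, and M.~L. Overton, ``Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results,'' \emph{SIAM J. Optim.}, vol.~8, no.~3, pp.~746--768, 1998.

\bibitem{chan}
Z.~X. Chan and D.~Sun, ``Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~1, pp.~370--396, 2008.

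\bibitem{han}
D.~Han, D.~Sun, and L.~Zhang, ``Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming,'' arXiv:1508.02134, 2015.

\bibitem{jiang}
X.~Jiang, ``Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming,'' arXiv:2607.08035, version of December 2026.

\bibitem{dly}
L.~Ding, H.~Lu, and J.~Yang, ``On the local linear convergence of operator splitting methods for conic programming,'' arXiv:2608.16054, 2026.

\bibitem{lions}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, no.~6, pp.~964--979, 1979.

\bibitem{sturm}
J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, no.~4, pp.~1228--1248, 2000.

\bibitem{storage}
L.~Ding, A.~Yurtsever, V.~Cevher, J.~A. Tropp, and M.~Udell, ``An optimal-storage approach to semidefinite programming using approximate complementarity,'' arXiv:1902.03373, 2019.

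\bibitem{dingudell}
L.~Ding and M.~Udell, ``A strict complementarity approach to error bound and sensitivity of solution of conic programs,'' arXiv:2012.00183, 2020.

\bibitem{wen}
Z.~Wen, D.~Goldfarb, and W.~Yin, ``Alternating direction augmented Lagrangian methods for semidefinite programming,'' \emph{Math. Program. Comput.}, vol.~2, pp.~203--230, 2010.

\bibitem{aho97}
F.~Alizadeh, J.-P.~A. Haeberly, and M.~L. Overton, ``Complementarity and nondegeneracy in semidefinite programming,'' \emph{Math. Program.}, vol.~77, pp.~111--128, 1997.

\end{thebibliography}

\end{document}
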